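# WEAK COMPACTNESS AND SHRINKING PROJECTION ALGORITHMS FOR THE SPLIT COMMON NULL POINT PROBLEM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

### Abstract

We extend Dadashi's shrinking projection algorithm for the split common null point problem to arbitrary maximal monotone operators on arbitrary real Banach spaces. Metric resolvents, which need not exist, are replaced by solutions of a convex system that is always solvable. Suppose that a given convex, boundedly weakly compact set $K$ contains a solution. Under explicit conditions on the parameters, the iterates converge strongly to the solution in $K$ nearest to the initial point in a suitable equivalent norm. Conversely, if a closed convex set $K$ is not boundedly weakly compact, then no deterministic resolvent method converges, even weakly, on all problems whose solution is unique and lies in $K$.

2020 *Mathematics subject classification*: primary 47H05; secondary 47J25, 46B10, 03E15.

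*Keywords and phrases*: maximal monotone operator, nonreflexive Banach space, split common null point problem, shrinking projection algorithm, weak compactness.

## 1. Introduction

Consider real Banach spaces $E$ and $X$, a bounded linear operator $T:E\to X$ and maximal monotone operators $A:E\to2^{E^*}$ and $B:X\to2^{X^*}$. The split common null point problem asks for a point
$$z\in A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$
It was posed in Hilbert space by Byrne *et al.* [3]. When $A$ and $B$ are normal cone operators, it is the split feasibility problem of Censor and Elfving [4].

Assume for the moment that $E=H$ is a Hilbert space, that $X$ is uniformly convex and smooth, and that the solution set $F$ of (1.1) is nonempty. Write $J_X$ for the duality mapping of $X$, $J_\lambda$ for the resolvent of $A$, $Q_\mu$ for the metric resolvent of $B$ and $P_C$ for the metric projection onto $C$. The next two theorems concern iterations built on the step
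$$z_n=J_{\lambda_n}\bigl(x_n-\lambda_nT^*J_X(Tx_n-Q_{\mu_n}Tx_n)\bigr),\qquad y_n=\alpha_nx_n+(1-\alpha_n)z_n.\tag{1.2}$$

**Theorem 1.1** (Takahashi and Yao [20]). *In this setting, let $x_{n+1}$ be the projection of $x_1\in H$ onto*
$$\{z\in H:\|y_n-z\|\le\|x_n-z\|,\ \langle x_n-z,x_1-x_n\rangle\ge0\}.$$
*If $0\le\alpha_n\le a<1$, $\mu_n\ge b>0$ and $0<c\le\lambda_n\|T\|^2\le d<2$, then $x_n\to P_Fx_1$.*

Dadashi combined (1.2) with the shrinking projection technique of Takahashi *et al.* [19].

**Theorem 1.2** (Dadashi [6, Theorem 3.1]). *In the same setting, let $x_1\in H$, $C_0=H$ and*
$$C_n=\{z\in C_{n-1}:\langle y_n-z,x_n-y_n\rangle\ge0\},\qquad x_{n+1}=P_{C_n}x_1.$$
*If $0<\frac12\|T\|\le\alpha_n\le a<1$, $\mu_n\ge b>0$ and $0<c\le\lambda_n<1$, then $x_n\to P_Fx_1$.*

Versions in two Banach spaces have been given by Takahashi and Yao [21] and Nakajo [13], among others. Combettes and Nguyen [5] treat related composite inclusions in reflexive spaces. For linear equations, Schöpfer *et al.* [15] allow an arbitrary target space. For general maximal monotone operators, however, all the convergence theorems for (1.1) known to us assume that both spaces are reflexive. Without reflexivity, the resolvents in (1.2) may fail to exist, even approximately (see [9] and Example 2.7).

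We determine how much of this assumption is needed. In Theorem 3.1, the spaces $E$ and $X$ and the operators $A$, $B$ and $T$ in (1.1) are arbitrary. Apart from conditions on the parameters, we assume only that a given convex, boundedly weakly compact set $K\subset E$ contains a solution. Projections are taken in a suitable equivalent norm, which can be the original norm if that is uniformly convex. If $E$ is reflexive, we may take $K=E$. In the setting of Theorem 1.2, the exact form of our algorithm is Dadashi's. His restrictions $\|T\|\le2\alpha_n$ and $\lambda_n<1$ are then relaxed to $\lambda_n\|T\|^2\le4\alpha_n$, where the constant $4$ is best possible.

Theorem 3.4 is a converse that is not tied to a particular algorithm. If a closed convex set $K$ is not boundedly weakly compact, then every deterministic method that learns about $B$ through its resolvents fails to converge weakly on some problem whose only solution lies in $K$. This happens already with $X=\ell^2$ and with $A$ and $T$ fixed. Thus a deterministic method for all solvable problems (1.1) on $E$, in the sense defined in Section 3, exists if and only if $E$ is reflexive.

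Our substitute for the resolvent comes from the convexity argument behind the Debrunner–Flor theorem [7] and Simons's minimax treatment of monotone operators [16]. The converse uses descriptive set theory. Its nearest predecessors are the work of Vinokurov *et al.* [24], relating the regularisation of linear equations to the Borel class of the inverse operator, and Kaufman's construction [10] of non-Borel sets of norm-attaining functionals on renormed nonreflexive spaces.

## 2. Preliminaries

All spaces are real, and $x_n\to x$ denotes convergence in norm. The duality mapping of a Banach space $X$ is
$$J_X(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
It has nonempty values and is single-valued when $X$ is smooth.

We identify an operator $M:X\to2^{X^*}$ with its graph. It is *monotone* if $\langle u-v,u^*-v^*\rangle\ge0$ for all $(u,u^*),(v,v^*)\in M$. It is *maximal monotone* if, in addition, it contains every pair $(u,u^*)$ that satisfies this inequality for all $(v,v^*)\in M$. In that case $M^{-1}0$ is an intersection of closed half-spaces, so it is closed and convex. Subdifferentials of proper lower semicontinuous convex functions are maximal monotone [14]. In particular, so is the normal cone operator $N_W$ of a nonempty closed convex set $W$, and $N_W^{-1}0=W$.

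A set is *boundedly weakly compact* if its intersection with every closed ball is weakly compact. Examples are the closed convex subsets of a reflexive space and the order intervals of $L^1[0,1]$. We call a norm $|\cdot|$ *admissible* if it is strictly convex and has the Kadec–Klee property, that is, $u_n\to u$ whenever $\{u_n\}$ converges weakly to $u$ and $|u_n|\to|u|$. Every locally uniformly convex norm is admissible. Part (ii) of the first lemma is a variant of a result of Tsukada [23].

**Lemma 2.1.** *Let $K\subset E$ be nonempty, convex and boundedly weakly compact. Let $x\in E$ and let $E_0$ be the closed linear span of $K\cup\{x\}$.*

(i) *The space $E_0$ has an equivalent admissible norm.*

(ii) *For any such norm $|\cdot|$, each nonempty closed convex set $C\subset K$ has a unique point $P_Cx$ nearest to $x$. If closed convex sets $C_n\subset K$ decrease to a nonempty set $D$, then $P_{C_n}x\to P_Dx$.*

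*Proof.* By convexity, $E_0$ is generated by $x$ and the intersection of $K$ with a closed unit ball centred in $K$. Hence $E_0$ is weakly compactly generated. By Troyanski's theorem [22], such a space has an equivalent locally uniformly convex norm. This proves (i).

Nearest points exist by weak compactness and are unique by strict convexity. Put $u_n=P_{C_n}x$, so that $|u_n-x|\le|P_Dx-x|$. Every subsequence has a further subsequence $\{u_{n_k}\}$ with a weak limit $u$, and $u\in D$. Since
$$|P_Dx-x|\le|u-x|\le\liminf_k|u_{n_k}-x|\le\limsup_k|u_{n_k}-x|\le|P_Dx-x|,$$
we have $u=P_Dx$, and the Kadec–Klee property gives $u_{n_k}\to u$. This proves (ii). □

The next two lemmas are needed only for the converse.

**Lemma 2.2.** *If a closed convex set $K\subset E$ is not boundedly weakly compact, then there are a bounded basic sequence $\{e_k\}\subset K$ and $f\in E^*$ with $\langle e_k,f\rangle\ge1$ for all $k$.*

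*Proof.* By the Eberlein–Šmulian theorem, $K$ contains a bounded sequence with no weakly convergent subsequence. After finitely many terms are removed, it is bounded away from zero. By a theorem of Kadec and Pełczyński [1, Theorem 1.5.6], a bounded set that is bounded away from zero and is not relatively weakly compact contains a basic sequence. The basic sequence so obtained consists of distinct terms of the original sequence, so it is not weakly null. A subsequence of it has the required property. □

**Lemma 2.3** [11, Theorems 12.2, 13.7 and 22.4].

(i) *A real Borel function on an arbitrary subset of a metric space extends to a Borel function on the whole space.*

(ii) *Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

(iii) *For every countable ordinal $\eta\ge1$, some Borel subset of $\{0,1\}^{\mathbb N}$ does not belong to the Borel class $\mathbf\Sigma^0_\eta$.*

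If $X$ is reflexive, smooth and strictly convex, the metric resolvent $q=Q_\mu y$ of $B$ is the unique solution of $J_X(y-q)\in\mu Bq$. The step (1.2) uses only the functional $J_X(y-q)$, which is $\mu$ times the Yosida approximation of $B$ at $y$. We therefore generalise this functional and dispense with the point $q$.

**Definition 2.4.** Let $M:X\to2^{X^*}$ be monotone, $y\in X$ and $0<\sigma\le1$. We denote by $Y_\sigma(M,y)$ the set of all $(h,r)\in X^*\times[0,\infty)$ such that $\|h\|\le r$ and
$$\langle y-v,h-v^*\rangle+r\|v^*\|\ge\sigma r^2\quad\text{for all }(v,v^*)\in M.\tag{2.1}$$
Its elements are called *Yosida pairs*. They are called *exact* if $\sigma=1$.

Clearly $Y_1(M,y)\subset Y_\sigma(M,y)$.

**Lemma 2.5.** *For every Banach space $X$, every monotone operator $M:X\to2^{X^*}$ with nonempty graph and every $y\in X$, the set $Y_1(M,y)$ is nonempty.*

*Proof.* Give $X^*\times\mathbb R$ the weak\* topology. The set $\Omega=\{(h,r):\|h\|\le r\}$ is closed and convex. For $(v,v^*)\in M$, the function
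$$\psi_{v,v^*}(h,r)=\langle y-v,h-v^*\rangle+r\|v^*\|-r^2$$
is continuous and concave. Because of the term $-r^2$, the subset of $\Omega$ on which it is nonnegative is bounded, and hence compact. It suffices to prove that these subsets have the finite intersection property.

Take $(v_1,v_1^*),\dots,(v_k,v_k^*)\in M$ and write $\psi_i=\psi_{v_i,v_i^*}$. Let $\Omega'$ be the compact convex set of $(h,r)\in\Omega$ with $r\le\max_i\|y-v_i\|$. For a probability vector $t=(t_1,\dots,t_k)$, put $\bar v=\sum_it_iv_i$ and $\bar v^*=\sum_it_iv_i^*$. Monotonicity gives
$$\sum_it_i\langle v_i-y,v_i^*\rangle-\langle\bar v-y,\bar v^*\rangle=\frac12\sum_{i,j}t_it_j\langle v_i-v_j,v_i^*-v_j^*\rangle\ge0.$$
Choose $r=\|y-\bar v\|$ and $h\in J_X(y-\bar v)$. Then $(h,r)\in\Omega'$ and
$$\sum_it_i\psi_i(h,r)=\sum_it_i\langle v_i-y,v_i^*\rangle+r\sum_it_i\|v_i^*\|\ge\langle\bar v-y,\bar v^*\rangle+r\|\bar v^*\|\ge0.$$
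The minimax theorem for continuous concave–convex functions on compact convex sets [17] now yields
$$\max_{\Omega'}\min_i\psi_i=\min_t\max_{\Omega'}\sum_it_i\psi_i\ge0.\qquad\square$$

The next lemma shows how Yosida pairs are found in the usual situations. Condition (2.2) is a relative error test of the kind introduced by Solodov and Svaiter [18].

**Lemma 2.6.** *Let $M:X\to2^{X^*}$ be monotone and let $y\in X$.*

(i) *If $(q,h)\in M$ satisfies*
$$\langle y-q,h\rangle\ge\sigma r^2,\quad\text{where }r=\max\{\|y-q\|,\|h\|\},\tag{2.2}$$
*then $(h,r)\in Y_\sigma(M,y)$.*

(ii) *If $X$ is smooth and $J_X(y-q)\in Mq$, then $(J_X(y-q),\|y-q\|)$ is the only element of $Y_1(M,y)$.*

(iii) *Let $\varphi$ be proper, lower semicontinuous and convex, with Moreau envelope $\tilde\varphi(u)=\inf_w\{\varphi(w)+\frac12\|u-w\|^2\}$. If $h\in\partial\tilde\varphi(y)$, then $(h,\|h\|)\in Y_1(\partial\varphi,y)$.*

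*Proof.* For any $q,v\in X$ and $h,v^*\in X^*$,
$$\langle y-v,h-v^*\rangle\ge\langle q-v,h-v^*\rangle+\langle y-q,h\rangle-\|y-q\|\,\|v^*\|.\tag{2.3}$$
Together with monotonicity, this proves (i).

For (ii), put $\rho=\|y-q\|$. The stated pair belongs to $Y_1(M,y)$ by (i). If $(h,r)\in Y_1(M,y)$, then (2.1) at the point $(q,J_X(y-q))$ gives
$$r^2\le\langle y-q,h\rangle-\rho^2+r\rho\le2r\rho-\rho^2.$$
Hence $r=\rho$ and $\langle y-q,h\rangle=\rho^2$. Since $\|h\|\le\rho$, it follows that $h=J_X(y-q)$.

For (iii), let $\{w_k\}$ be a minimising sequence in the definition of $\tilde\varphi(y)$. The conjugate of $\tilde\varphi$ is $\varphi^*+\frac12\|\cdot\|^2$, and $\tilde\varphi(y)+\tilde\varphi^*(h)=\langle y,h\rangle$. Therefore
$$\bigl[\varphi(w_k)+\varphi^*(h)-\langle w_k,h\rangle\bigr]+\bigl[\tfrac12\|y-w_k\|^2+\tfrac12\|h\|^2-\langle y-w_k,h\rangle\bigr]\to0.$$
Both brackets are nonnegative, so both tend to zero. From the second, $\|y-w_k\|\to\|h\|$ and $\langle y-w_k,h\rangle\to\|h\|^2$. For $(v,v^*)\in\partial\varphi$, the first is at least $-\langle w_k-v,h-v^*\rangle$. Now put $q=w_k$ in (2.3) and let $k\to\infty$. □

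Approximate resolvents in the sense of (2.2) would not suffice for general operators, whatever the value of $\sigma$. To see this, we modify an operator of Bueno and Svaiter [2], which is based on that of Gossez [9].

**Example 2.7.** Define the skew operator $G:\ell^1\to\ell^\infty$ by $(Gv)_n=\sum_{k<n}v_k-\sum_{k>n}v_k$. Then $(Gv)_n\to\sum_kv_k$, and
$$M=\Bigl\{(Gv,v):\sum\nolimits_kv_k=0\Bigr\}\subset c_0\times\ell^1$$
is maximal monotone. Indeed, let $(x,x^*)$ be monotonically related to this subspace. Scaling $v$ shows that $\langle x,x^*\rangle\ge0$ and that $\langle x-Gx^*,v\rangle=0$ whenever $\sum_kv_k=0$. Thus $x-Gx^*$ is a constant sequence, with value $-\sum_kx_k^*$. Hence $\langle x,x^*\rangle=-(\sum_kx_k^*)^2$, which forces $(x,x^*)\in M$.

Let $X=c_0\times\mathbb R$ with the maximum norm, let $\delta=(1,0,0,\dots)$ and fix $N>2/\sigma$. Let $B$ consist of the pairs $(q,h)$ with
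$$q=(Gv,t),\qquad h=(Nv+t\delta,-v_1),\qquad\sum\nolimits_kv_k=0,\quad t\in\mathbb R.$$
Since $(Gv)_1=v_1$, this is the sum of $NM\times0$ and the bounded skew operator $(x,t)\mapsto(t\delta,-x_1)$. So $B$ is maximal monotone, and $0\in B0$.

At $y=(\delta,N)$, every $(q,h)\in B$ satisfies
$$\langle y-q,h\rangle=t,\qquad\|h\|\ge|t|+|v_1|,\qquad\|y-q\|\ge|N-t|.$$
The number $r$ in (2.2) is therefore at least $\max\{|t|,N/2\}$, so $t\le2r^2/N<\sigma r^2$. Thus no point of $B$ satisfies (2.2). Nevertheless, $((\delta,0),1)\in Y_1(B,y)$, because (2.1) then reads $1-v_1-t+\|h\|\ge1$.

## 3. Main results

We first prove the convergence theorem and then its converse. For $u^*\in E^*$, the symbol $A+u^*$ denotes the operator $x\mapsto Ax+u^*$. Yosida pairs always refer to the original norms.

**Theorem 3.1.** *Let $E$ and $X$ be Banach spaces, $T:E\to X$ a bounded linear operator, and $A:E\to2^{E^*}$ and $B:X\to2^{X^*}$ maximal monotone operators. Let $K\subset E$ be a convex, boundedly weakly compact set such that*
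$$F:=K\cap A^{-1}0\cap T^{-1}(B^{-1}0)\ne\emptyset.$$
*Fix $x_1\in E$ and $\sigma\in(0,1]$, and take projections in an equivalent admissible norm on the closed linear span of $K\cup\{x_1\}$. Put $C_0=K$ and choose*
$$\begin{cases}(h_n,s_n)\in Y_\sigma(\mu_nB,Tx_n),\\ (g_n,r_n)\in Y_\sigma(\lambda_n(A+T^*h_n),x_n),\\ C_n=\{z\in C_{n-1}:\langle x_n-z,g_n\rangle\ge\sigma(1-\alpha_n)r_n^2\},\\ x_{n+1}=P_{C_n}x_1,\end{cases}\tag{3.1}$$
*where $0\le\alpha_n\le a<1$, $\mu_n\ge b>0$, $\lambda_n\ge c>0$ and*
$$\lambda_n\|T^*h_n\|^2\le4\sigma^2\alpha_ns_n^2.\tag{3.2}$$
*Then the algorithm is well defined and $x_n\to P_Fx_1$, however the Yosida pairs are chosen. Condition (3.2) holds in particular if $\lambda_n\|T\|^2\le4\sigma^2\alpha_n$.*

*Proof.* The last assertion follows from $\|h_n\|\le s_n$. The Yosida pairs exist by Lemma 2.5, and each $C_n$ is a closed convex subset of $K$. By Lemma 2.1, the algorithm is well defined once we know that $F\subset C_n$ for all $n$.

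Suppose that $F\subset C_{n-1}$ and let $p\in F$. Since $(Tp,0)\in\mu_nB$, inequality (2.1) gives
$$\langle x_n-p,T^*h_n\rangle=\langle Tx_n-Tp,h_n\rangle\ge\sigma s_n^2.$$
Since $(p,\lambda_nT^*h_n)\in\lambda_n(A+T^*h_n)$, it also gives
$$\langle x_n-p,g_n-\lambda_nT^*h_n\rangle+\lambda_nr_n\|T^*h_n\|\ge\sigma r_n^2.$$
Combining the two inequalities,
$$\langle x_n-p,g_n\rangle\ge\sigma r_n^2+\sigma\lambda_ns_n^2-\lambda_nr_n\|T^*h_n\|.\tag{3.3}$$
By (3.2),
$$\lambda_nr_n\|T^*h_n\|\le2\sigma\sqrt{\alpha_n\lambda_n}\,r_ns_n\le\sigma\alpha_nr_n^2+\sigma\lambda_ns_n^2.$$
So the right side of (3.3) is at least $\sigma(1-\alpha_n)r_n^2$, and $p\in C_n$. By induction, $F\subset D:=\bigcap_nC_n$.

Lemma 2.1 shows that $x_n\to w:=P_Dx_1$. Since $x_{n+1}\in C_n$ and $\|g_n\|\le r_n$,
$$\sigma(1-a)r_n^2\le\langle x_n-x_{n+1},g_n\rangle\le r_n\|x_n-x_{n+1}\|.$$
Hence $r_n\to0$. For a fixed $p\in F$, dividing (3.3) by $\lambda_n$ gives
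$$\sigma s_n^2\le c^{-1}r_n\|x_n-p\|+\|T\|r_ns_n,$$
so $s_n\to0$ as well. In particular, $g_n\to0$ and $h_n\to0$.

Let $(v,v^*)\in B$. Apply (2.1) at $(v,\mu_nv^*)$ and divide by $\mu_n$ to obtain
$$\langle Tx_n-v,\mu_n^{-1}h_n-v^*\rangle+s_n\|v^*\|\ge0.$$
In the limit, $\langle Tw-v,0-v^*\rangle\ge0$. As $B$ is maximal monotone, $0\in B(Tw)$.

In the same way, for $(u,u^*)\in A$,
$$\langle x_n-u,\lambda_n^{-1}g_n-u^*-T^*h_n\rangle+r_n\|u^*+T^*h_n\|\ge0.$$
In the limit, $\langle w-u,0-u^*\rangle\ge0$, and so $0\in Aw$.

Since $w\in K$, we conclude that $w\in F$. As $w$ is the point of $D$ nearest to $x_1$ and $F\subset D$, it follows that $w=P_Fx_1$. □

**Corollary 3.2.** *Let $E=H$ be a Hilbert space and $X$ any Banach space, and suppose that the solution set $F$ of (1.1) is nonempty. Let $x_1\in H$, $C_0=H$ and*
$$\begin{cases}(h_n,s_n)\in Y_1(\mu_nB,Tx_n),\\ z_n=J_{\lambda_n}(x_n-\lambda_nT^*h_n),\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_n=\{z\in C_{n-1}:\langle y_n-z,x_n-y_n\rangle\ge0\},\\ x_{n+1}=P_{C_n}x_1,\end{cases}$$
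*with projections in the norm of $H$. If $\frac14\lambda_n\|T\|^2\le\alpha_n\le a<1$, $\mu_n\ge b>0$ and $\lambda_n\ge c>0$, then $x_n\to P_Fx_1$.*

*Proof.* Put $g_n=x_n-z_n$ and $r_n=\|g_n\|$. Then $g_n\in\lambda_n(A+T^*h_n)z_n$, so $(g_n,r_n)$ is an exact Yosida pair by Lemma 2.6(ii). Moreover,
$$\langle y_n-z,x_n-y_n\rangle=(1-\alpha_n)\bigl(\langle x_n-z,g_n\rangle-(1-\alpha_n)r_n^2\bigr).$$
Thus Theorem 3.1 applies with $K=H$ and $\sigma=1$. □

If $X$ is uniformly convex and smooth, Lemma 2.6(ii) gives $h_n=J_X(Tx_n-Q_{\mu_n}Tx_n)$. The hypotheses of Theorem 1.2 imply that $\lambda_n\|T\|^2\le4\alpha_n^2\le4\alpha_n$. Hence that theorem is a special case of Corollary 3.2.

**Remark 3.3.** The norm of $T$ need not be known in Theorem 3.1. In the manner of López *et al.* [12], one may take $\alpha_n=\frac12$ and $\lambda_n=2\sigma^2s_n^2/\|T^*h_n\|^2$, with $\lambda_n=1$ if $T^*h_n=0$.

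The constant $4$, which is familiar from long-step forward–backward splitting in Hilbert space [8], cannot be increased in Corollary 3.2. Let $H=X=\mathbb C$, regarded as the Euclidean plane, and let $T$ be the identity. Take $x_1=1$, $\mu_1=1$, $\alpha_1=\alpha\in[0,1)$ and $\lambda_1=\lambda>4\alpha$. For $\varepsilon>0$, put $Bx=i\varepsilon x$ and $Ax=i\varepsilon(2-\lambda)x/\lambda$. Then $F=\{0\}$, $h_1=i\varepsilon/(1+i\varepsilon)$ and
$$g_1=\frac{i(2-\lambda)\varepsilon+\lambda h_1}{1+i(2-\lambda)\varepsilon}=2i\varepsilon+(4-\lambda)\varepsilon^2+O(\varepsilon^3).$$
Hence $\langle x_1,g_1\rangle-(1-\alpha)|g_1|^2=(4\alpha-\lambda)\varepsilon^2+O(\varepsilon^3)$. For small $\varepsilon$ this is negative, so $C_1$ excludes the only solution.

To state the converse, we say what is meant by a method. A *deterministic method* is a rule that is given the spaces, $K$ and $T$, and decides its next action from the record of its previous actions and the answers received. An action is either to announce the next iterate, or to ask for an element of $Y_1(\mu B,y)$ or $Y_1(\lambda(A+u^*),x)$, with arguments of its own choice. The rule need not be continuous, measurable or computable. The method *converges* on a problem if, whichever correct answers it receives, it announces an infinite sequence converging to a solution in $K$. When $X$ is a Hilbert space, Lemma 2.6(ii) shows that a question about $B$ is the same as an exact evaluation of a resolvent of $B$.

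We identify the subsets of $\mathbb N$ with the points of $\{0,1\}^{\mathbb N}$. For $\Lambda\subset\mathbb N$, define a continuous convex function and a maximal monotone operator on $\ell^2$ by
$$\varphi_\Lambda(y)=\tfrac12\sup_{k\in\Lambda}y_k^2,\qquad B_\Lambda=\partial\varphi_\Lambda,$$
where $\varphi_\emptyset=0$. The zeros of $B_\Lambda$ are the vectors that vanish on $\Lambda$.

**Theorem 3.4.** *Let $K$ be a closed convex subset of a Banach space $E$, and suppose that $K$ is not boundedly weakly compact. Then there are a nonempty bounded closed convex set $W\subset K$ and a compact linear operator $T:E\to\ell^2$ with the following properties. Put $A=N_W$, and let $\mathcal U$ be the set of all $\Lambda\subset\mathbb N$ for which*
$$F_\Lambda:=A^{-1}0\cap T^{-1}(B_\Lambda^{-1}0)$$
*consists of exactly one point $z_\Lambda$.*

(i) *For every sequence of Borel mappings $x_n:\mathcal U\times[0,1]\to E$, there is $\Lambda\in\mathcal U$ such that, for almost every $\omega$, the sequence $\{x_n(\Lambda,\omega)\}$ does not converge weakly to $z_\Lambda$.*

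(ii) *For every deterministic method, there is $\Lambda\in\mathcal U$ such that the method does not converge weakly on the problem with data $A$, $B_\Lambda$ and $T$.*

Part (i) allows complete knowledge of the problem and a random seed $\omega$, but requires measurability. Part (ii) requires no measurability.

*Proof.* We first construct $W$ and $T$. Take $\{e_k\}$ and $f$ from Lemma 2.2. Extend the coordinate functionals of $\{e_k\}$ to functionals $f_k\in E^*$, and define
$$Tx=\bigl(2^{-k}\|f_k\|^{-1}\langle x,f_k\rangle\bigr)_{k\in\mathbb N}\quad(x\in E),\qquad Um=\sum_km_ke_k\quad(m\in\ell^1).$$
Then $T$ is compact, $U$ is bounded and $\langle Um,f_k\rangle=m_k$.

Fix a bijection between $\mathbb N$ and the set of finite sequences of positive integers, including the empty sequence, and use it to identify the two sets. For a finite sequence $\nu$, write $|\nu|$ for its length and $\nu j$ for its extension by the term $j$. Let
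$$\Phi=\Bigl\{m\in[0,\infty)^{\mathbb N}:m_\emptyset=\tfrac12\ \text{ and }\ \sum_jm_{\nu j}=\tfrac12m_\nu\ \text{ for all }\nu\Bigr\}.$$
If $m\in\Phi$, then $\sum_{|\nu|=l}m_\nu=2^{-l-1}$ for all $l\ge0$, so $m$ is a probability vector. The set $\Phi$ is closed and convex in $\ell^1$ and is Borel in $\mathbb R^{\mathbb N}$. Put $W=U(\Phi)$. This is a bounded convex subset of $K$.

To see that $W$ is closed, suppose that $m^i\in\Phi$ and $Um^i\to x$. The tail projections $R_N$ of the basis $\{e_k\}$ are uniformly bounded and tend to zero pointwise on its closed span. They therefore tend to zero uniformly on the relatively compact set $\{Um^i\}$. Hence
$$\sup_i\sum_{k>N}m_k^i\le\sup_i\langle R_NUm^i,f\rangle\to0\quad\text{as }N\to\infty.$$
Also $m_k^i\to\langle x,f_k\rangle$ for each $k$. It follows that $\{m^i\}$ converges in $\ell^1$ to some $m\in\Phi$, and $x=Um\in W$.

Next we describe the solution sets. By construction,
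$$F_\Lambda=\{Um:m\in\Phi\text{ and }m_\nu=0\text{ for all }\nu\in\Lambda\}.\tag{3.4}$$
Say that $\beta\in\mathbb N^{\mathbb N}$ *avoids* $\Lambda$ if no finite initial segment of $\beta$ belongs to $\Lambda$. For each $\beta$, exactly one element of $\Phi$ is supported on the initial segments of $\beta$, namely the one equal to $2^{-l-1}$ on the segment of length $l$. In particular, $W\ne\emptyset$.

If $m\in\Phi$ and $m_\nu>0$, then $m$ is positive on every initial segment of $\nu$ and on some $\nu j$. So, if $m$ vanishes on $\Lambda$, each $\nu$ in its support is an initial segment of a sequence that avoids $\Lambda$. Consequently,
$$F_\Lambda=\emptyset\ \text{ if no }\beta\text{ avoids }\Lambda,\qquad\Lambda\in\mathcal U\ \text{ if exactly one }\beta\text{ avoids }\Lambda.\tag{3.5}$$

We now prove (i). Suppose that it fails for some sequence $\{x_n\}$. By Lemma 2.3(i), each function $\langle x_n(\cdot,\cdot),f_k\rangle$ extends to a Borel function $\theta_{n,k}$ on $\{0,1\}^{\mathbb N}\times[0,1]$. Let $\mathcal H$ be the set of pairs $(\Lambda,\omega)$ for which all the limits $m_k=\lim_n\theta_{n,k}(\Lambda,\omega)$ exist and form an element of $\Phi$ that vanishes on $\Lambda$. Then $\mathcal H$ is Borel. By Fubini's theorem, so is
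$$\mathcal G=\bigl\{\Lambda:\{\omega:(\Lambda,\omega)\in\mathcal H\}\text{ has positive Lebesgue measure}\bigr\}.$$
By our supposition and (3.4),
$$\mathcal U\subset\mathcal G\subset\{\Lambda:F_\Lambda\ne\emptyset\}.\tag{3.6}$$
Choose a countable ordinal $\eta$ with $\mathcal G\in\mathbf\Sigma^0_\eta$.

Let $S\subset\{0,1\}^{\mathbb N}$ be any Borel set. By Lemma 2.3(ii), there are a closed set $Z\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:Z\to S$. For $\xi\in\{0,1\}^{\mathbb N}$, define $\Lambda(\xi)$ as follows: $\nu\notin\Lambda(\xi)$ if and only if some $\beta\in Z$ extends $\nu$ and $\pi(\beta)$ agrees with $\xi$ in the first $|\nu|$ places. For each $\nu$ this involves only finitely many coordinates of $\xi$, so the mapping $\xi\mapsto\Lambda(\xi)$ is continuous.

Since $Z$ is closed and $\pi$ is continuous, a sequence $\beta$ avoids $\Lambda(\xi)$ if and only if $\beta\in Z$ and $\pi(\beta)=\xi$. There is exactly one such sequence if $\xi\in S$, and there is none otherwise. By (3.5) and (3.6),
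$$S=\{\xi:\Lambda(\xi)\in\mathcal G\}.$$
Continuous preimages preserve Borel classes, so $S\in\mathbf\Sigma^0_\eta$. As $S$ was arbitrary, this contradicts Lemma 2.3(iii) and proves (i).

For (ii), we compute the resolvents of $B_\Lambda$. Fix $y\in\ell^2$ and $\mu>0$. The equation
$$\mu t=\sum_{k\in\Lambda}\max\{|y_k|-t,0\}\tag{3.7}$$
has exactly one solution $t\ge0$. Indeed, its right side is nonincreasing, is finite and continuous for $t>0$, and has a positive (possibly infinite) limit at zero unless $y$ vanishes on $\Lambda$. In the latter case $t=0$, and otherwise $t>0$. In both cases, the set $L=\{k\in\Lambda:|y_k|>t\}$ is finite and
$$t=t_L:=\frac{1}{\mu+\#L}\sum_{k\in L}|y_k|.$$

Let $q$ be obtained from $y$ by replacing $y_k$ with $t_L\operatorname{sgn}y_k$ for $k\in L$. If $L=\emptyset$, then $q=y$ is a zero of $B_\Lambda$. Otherwise, writing $\delta_k$ for the unit vectors of $\ell^2$,
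$$\frac{y-q}{\mu}=\sum_{k\in L}\frac{|y_k|-t}{\mu t}\,q_k\delta_k.$$
By (3.7), this is a convex combination of the vectors $q_k\delta_k$ with $k\in L$. Each of them belongs to $\partial\varphi_\Lambda(q)$, because $\frac12q_k^2=\varphi_\Lambda(q)$. Thus in both cases $q$ is the value at $y$ of the resolvent of $B_\Lambda$ of order $\mu$.

By the uniqueness in (3.7), a given finite set $L$ arises in this way precisely when $\{k\in\Lambda:|y_k|>t_L\}=L$. This is a closed condition on $\Lambda$. Hence, as $\Lambda$ varies, each question about $B_\Lambda$ has only countably many possible answers, and each answer is given on a Borel set of parameters $\Lambda$.

Suppose that a deterministic method converges weakly for every $\Lambda\in\mathcal U$. Fix one correct answer to each possible question about $A$, independently of $\Lambda$. By induction on their length, only countably many finite records of actions and answers can occur, and each occurs on a Borel set of parameters. The $n$th iterate is determined by the record preceding its announcement. As a function on $\mathcal U$, it therefore takes countably many values, each on a relatively Borel set. So it is a Borel mapping, and (i), applied to mappings independent of $\omega$, gives a contradiction. □

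**Corollary 3.5.** *For a nonempty closed convex subset $K$ of a Banach space $E$, the following statements are equivalent.*

(a) *The set $K$ is boundedly weakly compact.*

(b) *Some deterministic method converges strongly on every problem (1.1) that has a solution in $K$, whatever the Banach space $X$.*

(c) *Some deterministic method converges weakly on every problem (1.1) with $X=\ell^2$ whose solution set is a single point of $K$.*

*In particular, for $K=E$, each statement holds if and only if $E$ is reflexive.*

*Proof.* To deduce (b) from (a), apply Theorem 3.1 with $\sigma=1$, $\alpha_n=\frac12$, $\mu_n=1$ and $\lambda_n=2/(1+\|T\|^2)$. Clearly (b) implies (c), and Theorem 3.4(ii) shows that (c) implies (a). Finally, $E$ is reflexive if and only if its closed balls are weakly compact. □
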